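# The globalized LP-Newton method for piecewise smooth equations: nonstationary limits that no identification function detects

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Herrich, Izmailov, Scheck and Solodov equipped the globalized LP-Newton method with a procedure for escaping points that are not B-stationary for the residual. The procedure uses an identification function, and its analysis needs a second-order condition that makes the stationary points of a smooth selection isolated. We show that this condition cannot be replaced by polynomiality of the data, by a Lipschitzian error bound for the set of stationary points, or by both. We construct one complementarity system with these two properties such that, for every identification function and all parameter values, some run of the method converges to a point that is not B-stationary. The same happens for any method that takes unmodified steps near the local minimizers at which a single selection is active. The reason is that the iterates can converge arbitrarily slowly. For the usual identification functions, failure occurs from almost every point of an open set. Except for the error bound and the open set, these conclusions are also attained with quadratic data. Finally, a scalar example shows that the published global convergence theorem needs a correction for nonconvergent sequences.

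**Keywords** Constrained equation · Piecewise smooth equation · LP-Newton method · B-stationarity · Identification function · Arbitrarily slow convergence

**Mathematics Subject Classification** 90C33 · 49M15 · 65K05

## 1 Introduction

We consider the constrained equation
$$F(z)=0,\quad z\in\Omega, \tag{1.1}$$
with a nonempty polyhedral set $\Omega\subset\mathbb R^n$ and a continuous selection $F:\mathbb R^n\to\mathbb R^m$ of continuously differentiable mappings $F^1,\dots,F^q$. The main source of such equations is the complementarity system
$$a(z)=0,\quad b(z)\ge0,\quad c(z)\ge0,\quad d(z)\ge0,\quad c(z)^\top d(z)=0, \tag{1.2}$$
rewritten by means of
$$F(z):=(a(z),\min\{c(z),d(z)\}),\quad \Omega:=\{z\mid b(z)\ge0,\ c(z)\ge0,\ d(z)\ge0\}. \tag{1.3}$$
All norms below are infinity norms. We put $f:=\|F\|$, $f_p:=\|F^p\|$, and $\mathcal A(z):=\{p\mid F^p(z)=F(z)\}$. A point $\bar z\in\Omega$ is *B-stationary* if $f'(\bar z;\zeta)\ge0$ for all $\zeta$ in the tangent cone $T_\Omega(\bar z)$. The reformulation (1.3) always satisfies
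$$f(z)\le f_p(z)\quad\text{for all } p \text{ and all } z\in\Omega. \tag{1.4}$$

The LP-Newton subproblem [10] for a selection $F^p$ at a point $z\in\Omega$ with $f_p(z)>0$ is
$$\text{minimize }\gamma\quad\text{subject to}\quad \|F^p(z)+(F^p)'(z)\zeta\|\le\gamma f_p^2(z),\quad \|\zeta\|\le\gamma f_p(z),\quad z+\zeta\in\Omega. \tag{1.5}$$
If $\gamma_p(z)$ is its optimal value, then $\Delta_p(z):=\gamma_p(z)f_p^2(z)-f_p(z)$ is nonpositive, and it vanishes exactly when $z$ is stationary for $f_p$ on $\Omega$. The globalized method of [13] solves (1.5) for one active selection and performs a linesearch for $f$. We write $\Delta(z)$ for the value $\Delta_p(z)$ of the selection in use.

Under (1.4), accumulation points of that method are stationary for some active selection, whereas B-stationarity means stationarity for all of them. To close this gap, Fischer, Herrich, Izmailov, Scheck and Solodov [12] also try the selections in
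$$\mathcal A_\rho(z):=\{p\mid \|F^p(z)-F(z)\|\le\rho(|\Delta(z)|)\}.$$
We call $\rho:\mathbb R_+\to\mathbb R_+$ *vanishing* if $\rho(t)\to0$ as $t\to0+$, and an *identification function* if, in addition, $t=o(\rho(t))$. Under a second-order condition, it is proved in [12] that
$$z-\bar z=O(|\Delta_p(z)|) \tag{1.6}$$
near a stationary point $\bar z$ of $f_p$ that is not a solution. This gives $\mathcal A_\rho(z)=\mathcal A(\bar z)$, on which the convergence analysis rests.

Estimate (1.6) forces $\bar z$ to be an isolated stationary point of $f_p$. At solutions of (1.1), by contrast, the LP-Newton method is valued because an error bound can take the place of isolatedness. One may therefore hope to weaken (1.6) to
$$\operatorname{dist}(z,S)=O(|\Delta_p(z)|), \tag{1.7}$$
where $S$ is the set of stationary points of $f_p$ near $\bar z$. One may also hope that for polynomial data a very slowly vanishing $\rho$ needs no regularity at all. Indeed, for analytic data Facchinei, Fischer and Kanzow [11] identify the active constraints at an isolated stationary point with $\rho(t)=1/|\log t|$.

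We show that neither hope is justified. Theorem 3.1 exhibits one solvable system (1.2), of degree six in nine variables and with a single complementarity pair, that has the following properties for all values of the algorithmic parameters.

(a) For every identification function, some run of the method of [12] converges to a point that is not B-stationary.

(b) The same holds for every method that takes the steps of [13] throughout a neighborhood of each local minimizer of $f$ at which only one selection is active. These neighborhoods may be arbitrarily small and may depend on the problem.

(c) The iterates of the method of [13] can converge more slowly than any prescribed null sequence, although $|\Delta(z^k)|=O(1/k)$.

At all these limits, (1.7) holds for the stationary selection, and $S$ is locally a linear subspace. If $\rho(t)=o(|\log t|^{-1/2})$, then (a) occurs from almost every point of an open set (Theorem 3.2). Properties (a)–(c) also hold for a quadratic system in seven variables (Theorem 4.1), for which we do not claim (1.7). Independently, Example 5.1 shows that the method of [12] can approach a cycle of nonstationary points even under the second-order condition, contrary to [12, Theorem 4.1].

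We next discuss related work. Later globalizations for piecewise smooth equations include [4, 9]. In difference-of-convex and fractional programming, directional stationarity is obtained with a fixed positive tolerance for the active pieces [14, 18]. The analysis of vanishing tolerances in [16] assumes that the pieces active in the limit are captured. That a stationarity measure can tend to zero along iterates with a nonstationary limit is known, see [15, 18]. The new feature here is the order of quantifiers: the polynomial problem is fixed before the identification rule is chosen. We know of no earlier result of this kind. Property (c) contrasts with the power rates that the Łojasiewicz inequality gives for proximal and SQP-type iterates on semialgebraic problems [2, 7]. Nonconvergent iterates of the related Frank–Wolfe method are constructed in [6], with objectives obtained by smooth interpolation.

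Several of our tools come from dynamical systems. Lemma 3.2 is a shadowing argument in the spirit of [5]. Lemma 3.3 combines a torus flow with a rest point [17] and the Liouville-number device of [3], which is also a precursor of the universal differential equation in [8]. Section 4 uses a variant of Boole's map [1].

Section 2 states the algorithms and introduces a family of systems on which they can be followed exactly. Sections 3 and 4 treat two members of this family. Section 5 contains the cycling example.

## 2 The algorithms and a family of complementarity systems

The following are the methods of [13] and [12], in condensed form.

**Algorithm 2.1** Fix $\sigma,\theta\in(0,1)$ and $z^0\in\Omega$. At $z^k$, stop if $F(z^k)=0$. Otherwise solve (1.5) for an active selection, obtaining a direction $\zeta^k$, and stop if $\Delta(z^k)=0$. Set $z^{k+1}:=z^k+\alpha_k\zeta^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with
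$$f(z^k+\alpha\zeta^k)\le f(z^k)+\sigma\alpha\Delta(z^k). \tag{2.1}$$

**Algorithm 2.2** Fix in addition $\delta_0,\delta_1>0$ and an identification function $\rho$. If $\Delta(z^k)\ge-\delta_0f(z^k)$ and $\mathcal A_\rho(z^k)$ contains selections other than the one in use, scan these other selections. Take the first $p$ with $\Delta_p(z^k)\le-\delta_1$ or, if there is none, one with the smallest $\Delta_p(z^k)$. If $\Delta_p(z^k)<\Delta(z^k)$, perform the linesearch with $f_p$, $\Delta_p$ and the direction given by (1.5) for $F^p$. Accept the resulting point as $z^{k+1}$ if
$$f(z^{k+1})<f(z^k). \tag{2.2}$$
In all other cases, perform an iteration of Algorithm 2.1.

The requirement $\rho(t)\to0$ is not written out in [12], but it is used in the proof of [12, Proposition 4.1].

Now let $z=(x,y,s,\xi)\in\mathbb R^3\times\mathbb R^l$, and let $u$ denote the first component of $\xi$. Let $h=h(x,s,\xi)$ be a polynomial mapping into $\mathbb R^l$ such that $h(0,0,\xi)$ does not depend on $u$. With $\mathbf 1$ a vector of ones, consider (1.2) and (1.3) for
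$$a(z):=\begin{pmatrix}1+x^2+y\\ (1+x^2+y-s)\mathbf 1+h\\ (1+x^2+y-s)\mathbf 1-h\end{pmatrix},\quad b(z):=\begin{pmatrix}1-2y+s\\ 1-2y+s+u\end{pmatrix},\quad \begin{aligned}c(z)&:=b_1(z)+x^2,\\ d(z)&:=b_2(z)+x^2.\end{aligned} \tag{2.3}$$
Then $\Omega=\{z\mid b(z)\ge0\}$ is polyhedral with nonempty interior. The selections are $F^1=(a,c)$ and $F^2=(a,d)$. If $u>0$, then
$$\mathcal A(z)=\{1\}\quad\text{and}\quad \|F^2(z)-F(z)\|=u. \tag{2.4}$$
Put $S:=\{z\in\Omega\mid x=y=s=0,\ h=0\}$, and let $S_+$ and $S_0$ be its subsets with $u>0$ and $u=0$, respectively.

**Lemma 2.1** *The points of $S$ minimize $f_1$, and those of $S_+$ are local minimizers of $f$. From each point of $S_0$, the residual $f$ decreases linearly from $1$ to $0$ along a segment in $\Omega$. In particular, no point of $S_0$ is B-stationary.*

*Proof* The numbers
$$1+x^2+y,\qquad 1+x^2+y-s+\|h\|,\qquad 1+x^2-2y+s \tag{2.5}$$
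are components of $F^1(z)$, and their sum is $3+3x^2+\|h\|$. Hence $f_1\ge1$, with equality on $S$. Together with (2.4), this gives the first assertion. If $\bar z\in S_0$ and the only nonzero components of $\zeta$ are $\zeta_y=-1$ and $\zeta_u=-3$, then $b(\bar z+\tau\zeta)=(1+2\tau,1-\tau)$ and $F(\bar z+\tau\zeta)=(1-\tau)\mathbf 1$ for $\tau\in[0,1]$. □

Along the sequences we construct, the stepsizes depend on $(x,y)$ only. For $x_k\ne0$ and $y_k>0$, define
$$t_k:=\frac{1+x_k^2}{1+x_k^2+y_k+2|x_k|},\qquad D_k:=y_k+2|x_k|t_k .$$
Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with $\alpha t_k^2\le(1-\sigma)D_k$, and set
$$\ell_k:=\alpha_kt_k,\quad x_{k+1}:=x_k-\ell_k\operatorname{sgn}x_k,\quad y_{k+1}:=(1-\alpha_k)y_k,\quad g_k:=\frac{2|x_k|\ell_k-\alpha_kx_k^2}{y_k}. \tag{2.6}$$

**Lemma 2.2** *There is $K\ge36$, depending only on $\sigma$ and $\theta$, with the following property. For every $y_0\in(0,K^{-2}]$ and all but countably many $x_0\in(-y_0,y_0)$, recursion (2.6) is defined for all $k$, and*
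$$0<|x_k|\le Ky_k,\quad \tfrac12\le t_k<1,\quad y_k\le D_k\le Ky_k,\quad y_k/K\le\ell_k\le\alpha_k\le Ky_k, \tag{2.7}$$
$$1/y_0+k/K\le 1/y_k\le 1/y_0+2Kk, \tag{2.8}$$
$$|x_k|\ell_k/y_k\le g_k\le 2K\alpha_k\le2K^2y_k,\qquad \textstyle\sum_kg_k=\infty. \tag{2.9}$$

We call such pairs $(x_0,y_0)$ *admissible*.

*Proof* Put $\sigma':=\theta(1-\sigma)$, $\mu:=\max\{1-2\sigma',1-2\sigma,0\}$, $K_0:=4/(1-\mu)$, and $K:=\max\{4(1+2K_0),1/\sigma'\}$.

Suppose that $0<|x_k|\le K_0y_k$ and $y_k\le K^{-2}$. Then $t_k\in[1/2,1)$ and $\alpha_k\le4D_k\le Ky_k<1$. Thus $\alpha_k/\theta$ violates the inequality defining $\alpha_k$, and we get
$$\sigma'(y_k+2|x_k|)\le\ell_k\le2y_k+2(1-\sigma)|x_k|.$$
Since $K_0\alpha_k\le1$, it follows that
$$|x_{k+1}|=\big||x_k|-\ell_k\big|\le\mu|x_k|+2y_k\le(K_0-2)y_k\le K_0y_{k+1}.$$
By induction, (2.7) holds as long as $x_k\ne0$.

Fix $y_0$ and a finite list of stepsizes $\alpha_j$ and signs of $x_j$. Then the $y_j$ are determined, and each map $x_j\mapsto x_{j+1}$ is a nonconstant rational function, hence finite-to-one. There are countably many such lists. Therefore only countably many $x_0$ lead to some $x_k=0$.

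Next, $1/y_{k+1}-1/y_k=\alpha_k/((1-\alpha_k)y_k)\in[1/K,2K]$ gives (2.8). The bounds on $g_k$ follow from (2.7) and $|x_k|\le t_k$. Finally,
$$g_k+g_{k+1}\ge(|x_k|+|x_{k+1}|)/K\ge\ell_k/K\ge y_k/K^2,$$
and $\sum y_k=\infty$ by (2.8). □

**Lemma 2.3** *Let $(x_0,y_0)$ be admissible, and let $s_k:=\varkappa y_k$ with $\varkappa\in[1,2]$. Given $\xi^k\in\mathbb R^l$, put $z^k:=(x_k,y_k,s_k,\xi^k)$ and $\zeta^k:=(z^{k+1}-z^k)/\alpha_k$. Assume that for all $k\ge k_0$:*

(i) *$h(z^k)+h'(z^k)\zeta^k=0$, and $\frac{\partial h}{\partial\xi}(z^k)$ is nonsingular;*

(ii) *$\|\xi^{k+1}-\xi^k\|\le y_k/K$ and $\|h(z^k)\|\le s_k$;*

(iii) *$u_k>0$.*

*Then Algorithm 2.1 started at $z^{k_0}$ generates $z^{k_0+1},z^{k_0+2},\dots$. All its subproblems have unique solutions, and $f(z^k)=1+x_k^2+y_k$, $\Delta(z^k)=-D_k$ for $k\ge k_0$.*

*Proof* Fix $k\ge k_0$ and omit this index where convenient. We have $z\in\Omega$ and $F=F^1$ near $z$. All components of $F(z)$ are positive, and the first is the largest. So $f(z)=1+x^2+y$.

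Let $(\zeta,\gamma)$ be feasible in (1.5), and write
$$\tau:=\gamma f(z),\quad X:=1+x^2+2x\zeta_x,\quad Y:=y+\zeta_y,\quad \Sigma:=s+\zeta_s,\quad H:=h(z)+h'(z)\zeta.$$
Each of the numbers $X+Y$, $X+Y-\Sigma+\|H\|$ and $X-2Y+\Sigma$ is at most $\tau f(z)$. Averaging them and using $|\zeta_x|\le\tau$, we obtain
$$\tau f(z)\ge X+\|H\|/3\ge1+x^2-2|x|\tau,$$
and hence $\tau\ge t_k$. Equality forces $\zeta_x=-t_k\operatorname{sgn}x$, $H=0$ and $Y=\Sigma=0$. By (i), this means $\zeta=\zeta^k$.

Conversely, for $\zeta^k$ all linearized components equal $t_kf(z)$. Moreover, $\|\zeta^k\|\le t_k$ by (ii) and (2.7), and $b(z+\zeta^k)=(1,1+u+\zeta^k_u)\ge0$. Thus $(\zeta^k,t_k/f(z))$ is the unique solution, and $\Delta(z)=(t_k-1)f(z)=-D_k$.

The first component of $F$ gives
$$f(z+\alpha\zeta^k)\ge f(z)-\alpha D_k+\alpha^2t_k^2,$$
with equality for $\alpha=\alpha_k$, by the formula for $f(z^{k+1})$. Hence (2.1) rejects all trial values larger than $\alpha_k$ and accepts $\alpha_k$. □

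The next proposition reduces our task to making $u_k$ tend to zero slowly enough.

**Proposition 2.1** *Fix $h$, $\sigma$ and $\theta$. Assume that for every vanishing $\rho$ there is a sequence as in Lemma 2.3 that converges to a point of $S_0$ and, for all large $k$, satisfies*
$$u_k>\rho(D_k),\qquad \|z^k-\hat z^k\|\le Ky_k, \tag{2.10}$$
*where $\hat z^k\in S_+$ has $u$-component $u_k$ and $\|\hat z^k\|\le1$. Then the following assertions hold.*

(a) *For every identification function $\rho$ there is a starting point from which Algorithm 2.2, with any $\delta_0,\delta_1>0$, generates an infinite sequence converging to a point of $S_0$. Along it, $\mathcal A_\rho(z^k)=\{1\}$ for all $k$.*

(b) *For every open set $\mathcal U\supset S_+$, Algorithm 2.1 generates an infinite sequence that lies in $\mathcal U$ and converges to a point of $S_0$.*

(c) *For every sequence $r_k\to0+$, Algorithm 2.1 generates a sequence converging to some $\bar z\in S_0$ such that $\|z^k-\bar z\|>r_k$ for all large $k$, while $f(z^k)-f(\bar z)$, $|\Delta(z^k)|$ and $\operatorname{dist}(z^k,S_+)$ are $O(1/k)$.*

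*Proof* Discarding finitely many terms and renumbering, we may assume that the conclusions of Lemma 2.3 and (2.10) hold for all $k$. Then (2.4) gives $\mathcal A_\rho(z^k)=\{1\}$, so that the two algorithms coincide. This proves (a).

For (b), let $\rho(t)$ be the supremum of the $u$-components of those $\hat z\in S_+$ with $\|\hat z\|\le1$ for which the closed ball of radius $Kt$ around $\hat z$ is not contained in $\mathcal U$, with $\sup\emptyset:=0$. For every $\delta>0$, the set $\{z\in S\mid\|z\|\le1,\ u\ge\delta\}$ is a compact subset of $\mathcal U$. Hence $\rho$ is vanishing. Since $y_k\le D_k$, (2.10) yields $z^k\in\mathcal U$.

For (c), take $\rho(t):=\sup\{r_j\mid j\ge1/(3Kt)\}$ for $t>0$. By (2.7) and (2.8), $D_k\ge1/(3Kk)$ for large $k$, and so $\|z^k-\bar z\|\ge u_k>\rho(D_k)\ge r_k$. The other three quantities are $O(y_k)=O(1/k)$. □

**Remark 2.1** By Lemma 2.1 and (2.4), assertion (b) applies to any method that agrees with Algorithm 2.1 near each local minimizer with a single active selection, whatever the method does elsewhere. In particular, it applies if other selections are tried only when they belong to a set $\widehat{\mathcal A}(z)$ satisfying $\widehat{\mathcal A}(z)\subset\mathcal A(\hat z)$ for $z$ near each local minimizer $\hat z$. It does not apply to tolerances bounded away from zero, as in [18], or to general rules that depend on the history of the run.

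## 3 Arbitrarily slow convergence under an error bound

In this section we take
$$h(x,s,\xi):=s\xi+x^2V(\xi) \tag{3.1}$$
with a polynomial vector field $V$ on $\mathbb R^l$. Then $S=\{z\in\Omega\mid x=y=s=0\}$. We first verify the error bound.

**Lemma 3.1** *Let $\bar z=(0,0,0,\bar\xi)\in S_0$ and $V(\bar\xi)=0$. Then $\operatorname{dist}(z,S)\le4|\Delta_1(z)|$ for all $z$ near $\bar z$. In particular, near $\bar z$ the set of stationary points of $f_1$ is $S$.*

*Proof* For $\zeta:=(-\frac12\operatorname{sgn}x,-y,-s,0)$ we have $h(z)+h'(z)\zeta=(x^2-|x|)V(\xi)$. Hence, for $z$ near $\bar z$,
$$\|F^1(z)+(F^1)'(z)\zeta\|\le1-(|x|-x^2)(1-\|V(\xi)\|)\le1-|x|/2 .$$
Also $\|\zeta\|\le1/2$ and $z+\zeta\in\Omega$. So $\zeta$ and $\gamma:=(1-|x|/2)/f_1^2(z)$ are feasible in (1.5). Using (2.5), we get
$$|\Delta_1(z)|\ge f_1(z)-1+|x|/2\ge M+|x|/2,\qquad M:=\max\{y,\ y-s,\ s-2y\}.$$
The three numbers defining $M$ sum to zero, so each has absolute value at most $2M$. Thus $\max\{|x|,|y|,|s|\}\le4|\Delta_1(z)|$. □

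For (3.1) we have $\partial h/\partial\xi=sI+x^2V'(\xi)$, and the equation in Lemma 2.3(i) becomes
$$\xi^{k+1}=\xi^k+\Psi_k(\xi^k),\qquad \Psi_k(\xi):=\frac{g_k}{\varkappa}\Big(I+\frac{x_k^2}{s_k}V'(\xi)\Big)^{-1}V(\xi). \tag{3.2}$$
Let $\varepsilon:=1/(6K^3)$, and let $Q$ be a closed convex set on which $\|\xi\|\le3/4$, $\|V(\xi)\|\le\varepsilon$ and $\|V'(\xi)\|\le\varepsilon$. Since $x_k^2/s_k\le K^2y_k\le1$, the inverse in (3.2) exists on $Q$ and has norm at most $2$. By (2.9), for $\xi\in Q$,
$$\|\Psi_k(\xi)\|\le\frac{y_k}K,\qquad \|h(x_k,s_k,\xi)\|\le s_k,\qquad \Big\|\Psi_k(\xi)-\frac{g_k}\varkappa V(\xi)\Big\|\le y_k\frac{g_k}\varkappa\|V(\xi)\|. \tag{3.3}$$
Thus every orbit of (3.2) in $Q$ satisfies (i) and (ii) of Lemma 2.3. We now show that these orbits can follow trajectories of $V$ for infinite time.

**Lemma 3.2** *Let $(x_0,y_0)$ be admissible, $\varkappa=1$, and $\tau_k:=\sum_{j<k}g_j$. Let $\Xi$ solve $\Xi'=V(\Xi)$ on $[0,\infty)$, and assume that $Q$ contains the closed ball of radius $y_0$ around every $\Xi(\tau)$. Then (3.2) has an orbit with $\|\xi^k-\Xi(\tau_k)\|\le y_k$ for all $k$.*

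*Proof* Let $B_k\subset Q$ be the closed ball of radius $y_k$ around $\Xi(\tau_k)$. For $\xi\in B_k$ and $\tau\in[\tau_k,\tau_{k+1}]$ we have $\|\Xi(\tau)-\xi\|\le y_k+\varepsilon g_k\le2y_k$. Therefore, by (3.3),
$$\|\Xi(\tau_{k+1})-\Xi(\tau_k)-\Psi_k(\xi)\|\le\int_{\tau_k}^{\tau_{k+1}}\|V(\Xi(\tau))-V(\xi)\|\,d\tau+\varepsilon g_ky_k\le3\varepsilon g_ky_k\le \frac{y_k^2}K\le y_k-y_{k+1}.$$
Consequently, for each $\xi'\in B_{k+1}$ the continuous map $\xi\mapsto\xi'-\Psi_k(\xi)$ sends $B_k$ into itself. By Brouwer's theorem, $\xi'=\xi+\Psi_k(\xi)$ for some $\xi\in B_k$. Going backwards from $B_N$, we obtain orbits of any finite length $N$ with $\xi^k\in B_k$. Compactness and a diagonal argument give an infinite orbit. □

We now fix the vector field. Identify $\mathbb R^6$ with $\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R$, write $\xi=(u,w_1,w_2,\omega)$, and put
$$\varphi(\xi):=2u-\operatorname{Re}w_1-\operatorname{Re}w_2,\qquad V(\xi):=\varphi^2(\xi)\big(-u,\ (\mathrm i-1)w_1,\ (\mathrm i\omega-1)w_2,\ 0\big). \tag{3.4}$$
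Both $V$ and $V'$ vanish on the $\omega$-axis. So we may take
$$Q:=\{\xi\mid \max\{|u|,|w_1|,|w_2|\}\le\eta,\ |\omega|\le3/4\}$$
with a sufficiently small $\eta\in(0,1/(5K)]$.

**Lemma 3.3** *Let $R:\mathbb R_+\to\mathbb R_+$ be nonincreasing, with $R(\tau)\to0$ as $\tau\to\infty$. Then the field (3.4) has a trajectory $\Xi=(u,w_1,w_2,\omega)$ on $[0,\infty)$ such that $\omega\in(0,1/2]$, $|w_1|=|w_2|=u\le\eta/2$, $u(\tau)\to0$, and $u(\tau)>R(\tau)$ for all large $\tau$.*

*Proof* We define integers $P_j$, $M_j$ and $N_j:=M_1+\dots+M_j$ recursively. Let $M_1:=4$, $P_1:=2$ and $M_{j+1}:=P_jM_j$, and choose $P_{j+1}\ge2P_j$ so large that
$$R(P_{j+1}/4)<\exp(-2\pi N_{j+1}). \tag{3.5}$$
This is possible because $N_{j+1}$ depends only on $P_1,\dots,P_j$. Put
$$\omega:=\sum_j\frac1{M_j},\qquad \beta_j:=M_j\sum_{j'>j}\frac1{M_{j'}}\in\Big(0,\frac2{P_j}\Big],\qquad \beta:=-\sum_j\beta_j.$$
Each $M_j\omega-\beta_j$ is an integer. As $0<\beta_j\to0$, the number $\omega\in(0,1/2]$ is irrational. Moreover,
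$$\operatorname{dist}(\omega N_j+\beta,\mathbb Z)\le\sum_{j'>j}\beta_{j'}\le4/P_{j+1}. \tag{3.6}$$

Consider the curve $\Gamma(t):=(e^{-t},e^{(\mathrm i-1)t},e^{(\mathrm i\omega-1)t+2\pi\mathrm i\beta},\omega)$. It satisfies $\varphi^2(\Gamma)\Gamma'=V(\Gamma)$ and
$$\varphi(\Gamma(t))=e^{-t}\big(2-\cos t-\cos(\omega t+2\pi\beta)\big).$$
Since $\omega$ is irrational, this function has at most one zero. Choose $t_*>0$ beyond any such zero and with $e^{-t_*}\le\eta/2$. Then
$$\tau(t):=\int_{t_*}^t\varphi^{-2}(\Gamma(t'))\,dt'$$
is an increasing bijection of $[t_*,\infty)$ onto $[0,\infty)$, and $\Xi(\tau(t)):=\Gamma(t)$ defines a trajectory of $V$.

Only the inequality $u>R$ remains to be shown. Let $j$ be large and $\delta:=4/P_{j+1}$. For $t\in[2\pi N_j-\delta,2\pi N_j]$, estimate (3.6) shows that $\omega t+2\pi\beta$ is within $7\delta$ of $2\pi\mathbb Z$. So $\varphi(\Gamma(t))\le25\delta^2\le\delta$ on this interval, and hence $\tau(2\pi N_j)\ge1/\delta$. For $t\in[2\pi N_j,2\pi N_{j+1}]$, (3.5) now gives
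$$u(\tau(t))=e^{-t}\ge\exp(-2\pi N_{j+1})>R(1/\delta)\ge R(\tau(t)).\qquad\square$$

We can now prove the main result.

**Theorem 3.1** *Consider the system given by (2.3), (3.1) and (3.4), which has nine variables, integer coefficients and degree six. For all $\sigma,\theta\in(0,1)$, assertions (a)–(c) of Proposition 2.1 hold. The limits $\bar z$ in these assertions are not B-stationary, and $\operatorname{dist}(z,S)\le4|\Delta_1(z)|$ holds for all $z$ near $\bar z$.*

*Proof* Let $\rho$ be vanishing. Take $\varkappa=1$ and an admissible pair with $y_0\le\eta/2$. The function
$$R(\tau):=\sup\{\rho(D_k)+y_k\mid\tau_k\ge\tau\}$$
is finite and nonincreasing, and tends to zero. Let $\Xi$ be the trajectory from Lemma 3.3, and let $\{\xi^k\}\subset Q$ be the orbit from Lemma 3.2. Since $\tau_k\to\infty$ by (2.9), we have $\xi^k\to\bar\xi:=(0,0,0,\omega)$ and
$$u_k\ge u(\tau_k)-y_k>\rho(D_k)\ge0$$
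for all large $k$. Thus Lemma 2.3 applies, and (2.10) holds with $\hat z^k:=(0,0,0,\xi^k)$. As $V(\bar\xi)=0$, the conclusions follow from Proposition 2.1 and Lemmas 2.1 and 3.1. □

The starting points in this proof are very special, and for arbitrary $\rho$ we make no claim about their measure. For the usual choices, such as $\rho(t)=t^\nu$ with $\nu\in(0,1)$ or $\rho(t)=1/|\log t|$ near zero, no tuning is needed.

**Theorem 3.2** *Consider the system of Theorem 3.1. Let $\sigma,\theta\in(0,1)$ and $\delta_0,\delta_1>0$, and let $\rho$ be an identification function with $\rho(t)=o(|\log t|^{-1/2})$. Then there is a nonempty open subset of $\Omega$ from almost every point of which Algorithm 2.2 converges to a point that is not B-stationary. The error bound of Lemma 3.1 holds at that point.*

*Proof* For a number $\hat y\le K^{-2}$ to be chosen, consider the starting points with
$$|x_0|<y_0<\hat y,\quad y_0<s_0<2y_0,\quad \eta/2<u_0<\eta,\quad |w_{1,0}|,|w_{2,0}|<u_0/4,\quad |\omega|<1/2 .$$
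By Lemma 2.2 and Fubini's theorem, $(x_0,y_0)$ is admissible for almost all of them. Define $\xi^k$ by (3.2) with $\varkappa=s_0/y_0$. The component $\omega$ stays constant, because the last component of $V$ is identically zero.

Put $W_k:=\max\{|w_{1,k}|,|w_{2,k}|\}/u_k$, and suppose that $0<u_k\le\eta$ and $W_k\le1/2$. Then $\xi^k\in Q$, $u_k\le\varphi(\xi^k)\le3u_k$, and $\|V(\xi^k)\|=\varphi^2(\xi^k)u_k$. The number $p_k:=g_k\varphi^2(\xi^k)/\varkappa$ satisfies $p_k\le18K^2\eta^2y_k\le y_k$. From (3.3) we obtain
$$|u_{k+1}-(1-p_k)u_k|\le y_kp_ku_k,\qquad |w_{j,k+1}|\le(1-p_k+p_k^2)|w_{j,k}|+2y_kp_ku_k. \tag{3.7}$$
Hence $0<u_{k+1}\le u_k$ and $W_{k+1}\le W_k+6y_k^2$. Since
$$6\sum_k y_k^2\le6K\sum_k(y_k-y_{k+1})\le 6Ky_0<1/4,$$
the suppositions hold for all $k$ by induction. So Lemma 2.3 applies with $k_0=0$.

If $u_k$ had a positive limit, then $\sum p_k=\infty$ by (2.9), contradicting the first inequality in (3.7). Therefore $z^k$ converges to a point of $S_0$ with $\bar\xi=(0,0,0,\omega)$. On the other hand, $u_{k+1}\ge(1-2p_k)u_k$ implies
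$$u_{k+1}^{-2}-u_k^{-2}\le8p_ku_k^{-2}\le72g_k\le144K\alpha_k\le144K\log(y_k/y_{k+1}).$$
Summing, and using $y_k\ge D_k/K$ and $D_k\le K\hat y\le1/K$, we find
$$u_k^{-2}\le4\eta^{-2}+144K\log(K/D_k)\le C|\log D_k|,$$
where $C$ depends only on $K$ and $\eta$. For $\hat y$ small enough, this gives $u_k>\rho(D_k)$ for all $k$. By (2.4), Algorithm 2.2 then generates $\{z^k\}$. □

## 4 Quadratic data

We next lower the degree to two. Let $\xi=(u,v,w,\lambda)\in\mathbb R^4$ and
$$h(x,s,\xi):=(\lambda s,\ \ w-\lambda x,\ \ v^2-w^2,\ \ us+vw). \tag{4.1}$$
The idea is that $u$ increases when $v\approx w$ and decreases when $v\approx-w$. Both regimes are unstable, so an infinite schedule of switches between them can be encoded in the initial value of $v$.

Fix an admissible pair and $\varkappa=1$. We look for iterates of the form
$$\xi^k=(u_k,\ \lambda\nu_k,\ \lambda x_k,\ \lambda),\qquad \lambda:=1/(8K^2),\qquad \nu_k\ne0 .$$
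With the variables ordered as $(\lambda,w,v,u)$, the matrix $\partial h/\partial\xi$ is triangular with diagonal $(s,1,2v,s)$, so it is nonsingular at such iterates. The first two equations in Lemma 2.3(i) hold automatically. The other two read
$$\nu_{k+1}=T_k(\nu_k),\qquad T_k(\nu):=\Big(1-\frac{\alpha_k}2\Big)\nu-\frac{g_ky_k}{2\nu}, \tag{4.2}$$
$$u_{k+1}-u_k=-\frac{\lambda^2}{y_k}\big(\alpha_k\nu_kx_k+\nu_k(x_{k+1}-x_k)+x_k(\nu_{k+1}-\nu_k)\big). \tag{4.3}$$

Put $\vartheta:=(1+1/(28K^2))^{-1}$, and choose an integer $L$ with $3\vartheta^L\le1$. We split the iterations into the blocks $I_j:=\{k\mid k_j\le k<k_{j+1}\}$, where $k_j:=Lj^2$ and $j\ge0$.

**Lemma 4.1** *For any signs $\varepsilon_j\in\{-1,1\}$, recursion (4.2) has an orbit of nonzero numbers such that*
$$\max\{|\nu_k-\varepsilon_jx_k|,\ |\nu_{k+1}-\varepsilon_jx_{k+1}|\}\le3Ky_k\vartheta^{k_{j+1}-k-1}\quad\text{for all } j \text{ and } k\in I_j. \tag{4.4}$$

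*Proof* The map $T_k$ sends each of the half-lines $(-\infty,0)$ and $(0,\infty)$ bijectively onto $\mathbb R$, and $T_k(\pm x_k)=\pm x_{k+1}$. If $\nu$ has the sign of $\varepsilon_jx_k$, then
$$T_k(\nu)-\varepsilon_jx_{k+1}=\Lambda\,(\nu-\varepsilon_jx_k),\qquad \Lambda:=1-\frac{\alpha_k}2+\frac{g_ky_k}{2|\nu||x_k|}.$$
We always have $\Lambda\ge1/2$. If $|\nu|\le7Ky_k$, then $|\nu|\le1/4$, and (2.7) and (2.9) give
$$\Lambda\ge1-\ell_k+\frac{\ell_k}{2|\nu|}\ge1+\frac{\ell_k}{4|\nu|}\ge\frac1\vartheta .$$

Fix $J$ and set $\nu_{k_J}:=\varepsilon_Jx_{k_J}$. Going backwards, for $k\in I_j$ with $j<J$, let $\nu_k$ be the preimage of $\nu_{k+1}$ under $T_k$ that has the sign of $\varepsilon_jx_k$. We claim that
$$|\nu_{k+1}-\varepsilon_jx_{k+1}|\le3Ky_k\vartheta^{k_{j+1}-k-1},\qquad |\nu_k-\varepsilon_jx_k|\le3Ky_k\vartheta^{k_{j+1}-k}. \tag{4.5}$$
The first inequality implies the second. Indeed, $\Lambda\ge1/2$ gives $|\nu_k|\le7Ky_k$, and then $\Lambda\ge1/\vartheta$.

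If $k+1\in I_j$, the first inequality follows from the second one for the index $k+1$. If $k+1=k_{j+1}$, then $|\nu_{k+1}-\varepsilon_{j+1}x_{k+1}|\le Ky_k$, either by the terminal condition or by the second inequality for $k+1$ and the choice of $L$. Changing the sign costs at most $2|x_{k+1}|\le2Ky_k$. This proves (4.5) by backward induction.

In particular, $|\nu_k|\le4Ky_k$. Let $J\to\infty$ and pass to a diagonal subsequence. The estimates are preserved, and so is the relation $2\nu_k\nu_{k+1}=(2-\alpha_k)\nu_k^2-g_ky_k$. Since $g_ky_k>0$, the limits are nonzero and satisfy (4.2). □

**Theorem 4.1** *Consider the system given by (2.3) and (4.1), which has seven variables, integer coefficients and degree two. For all $\sigma,\theta\in(0,1)$, assertions (a)–(c) of Proposition 2.1 hold. In each of them the limit is the point $\bar z=(0,\dots,0,\lambda)$, which is not B-stationary.*

*Proof* Consider first arbitrary signs $\varepsilon_j$ and the orbit from Lemma 4.1. If $\nu_k$ and $\nu_{k+1}$ are replaced by $\varepsilon_jx_k$ and $\varepsilon_jx_{k+1}$, the right-hand side of (4.3) becomes $\varepsilon_j\lambda^2g_k$. By (4.4) and $\alpha_k|x_k|+\ell_k+2|x_k|\le4Ky_k$, we therefore have, for $k\in I_j$,
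$$u_{k+1}-u_k=\varepsilon_j\lambda^2g_k+e_k,\qquad |e_k|\le12K^2\lambda^2y_k\vartheta^{k_{j+1}-k-1}\le\frac{y_k}{2K}\vartheta^{k_{j+1}-k-1}. \tag{4.6}$$
The errors $e_k$ do not depend on $u_0$. Define
$$E_j:=\frac1{1-\vartheta}\sum_{j'\ge j}y_{k_{j'}},\qquad G_j:=\lambda^2\sum_{k\in I_j}g_k .$$
These numbers do not depend on the signs, and $\sum_{k\ge k_j}|e_k|\le E_j$. By (2.8), $y_{k_j}=O(j^{-2})$. Hence $E_j\to0$ and $G_j\le L(2j+1)y_{k_j}\to0$, while $\sum G_j=\infty$ by (2.9).

Now let $\rho$ be vanishing. The positive numbers $m_j:=E_j+\sup_{k\ge k_j}\rho(D_k)$ decrease to zero. Starting from $U_0:=m_0+1$, choose the signs by the rule
$$\varepsilon_j:=\begin{cases}-1&\text{if } U_j-G_j>m_j,\\ \ \ \,1&\text{otherwise,}\end{cases}\qquad U_{j+1}:=U_j+\varepsilon_jG_j .$$
By induction, $\min\{U_j,U_{j+1}\}>m_j$. Since $\sum G_j=\infty$, we have $\varepsilon_j=1$ infinitely often. For such $j$ it holds that $U_{j+1}\le m_j+2G_j$, and for all other $j$ it holds that $U_{j+1}<U_j$. Thus $U_j\to0$.

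Apply Lemma 4.1 to these signs, and set $u_0:=U_0-\sum_{k\ge0}e_k$. By (4.6), for $k\in I_j$ the number $u_k+\sum_{k'\ge k}e_{k'}$ lies between $U_j$ and $U_{j+1}$. Therefore $u_k>m_j-E_j\ge\rho(D_k)$ for all $k$, and $u_k\to0$.

It remains to check Lemma 2.3(ii). We have $|u_{k+1}-u_k|\le y_k/K$ by (4.6) and (2.9). Further, $\lambda|\nu_{k+1}-\nu_k|\le8K\lambda y_k=y_k/K$ and $\lambda\ell_k\le y_k/K$. Finally,
$$h(z^k)=\big(\lambda y_k,\ 0,\ O(y_k^2),\ u_ky_k+O(y_k^2)\big)$$
has norm at most $y_k$ for large $k$. So Proposition 2.1 applies with $\hat z^k:=(0,0,0,u_k,0,0,\lambda)$. □

**Remark 4.1** The degree in Theorem 4.1 cannot be lowered. Let the selections be affine, let (1.4) hold, and suppose that Algorithm 2.1 generates an infinite sequence $z^k\to\bar z$ with $f(\bar z)>0$. For large $k$ the selection in use is active at $\bar z$, so $\zeta=\bar z-z^k$ and $\gamma=f(\bar z)/f^2(z^k)$ are feasible in (1.5). By (1.4), the unit step is accepted and $f(z^{k+1})\le f(\bar z)$. This contradicts the strict decrease of $f(z^k)$ to $f(\bar z)$.

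## 5 The acceptance test of the escape procedure

The second-order condition [12, (3.15)] for a selection $F^p$ at $\bar z$ can be stated as follows. Let $Z_0:=\{\zeta\in T_\Omega(\bar z)\mid f_p'(\bar z;\zeta)\le0\}$. For a Lagrange multiplier of (1.5) at $\bar z$, let $w^+$ and $w^-$ be its parts corresponding to the upper and lower bounds on the linearization. The requirement is that, for every multiplier and every $\zeta'\in Z_0\setminus\{0\}$,
$$(w^+-w^-)^\top(F^p)''(\bar z)[\zeta',\zeta]<0\quad\text{for some }\zeta\in Z_0. \tag{5.1}$$
According to [12, Theorem 4.1], if (1.4) holds and $\operatorname{int}\Omega\ne\emptyset$, then an accumulation point of Algorithm 2.2 is stationary for all active selections, provided these are sufficiently smooth and satisfy (5.1). The following example contradicts this statement. It exploits the fact that (2.2) accepts an arbitrarily small decrease.

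**Example 5.1** Let $\sigma,\theta,\delta_0,\delta_1$ and an identification function $\rho$ be given. Choose $\eta\in(0,1/10]$ such that $2\eta<\min\{\delta_0,\delta_1\}$ and $\rho(t)\ge10t$ on $(0,\eta]$. Let $z_*\in(0.4,0.5)$ solve $2z=(1+\eta z)/(1+\eta z+\eta)$. Take $\Omega:=[-1/\eta,1/\eta]$ and $F:=\min\{F^1,F^2,F^3\}$, where
$$F^1(z):=1+\eta z,\qquad F^2(z):=1-\eta z,\qquad F^3(z):=1-\eta+\frac\eta{10}\sin\Big(\frac{\pi(z-z_*)}{z_*}+\frac\pi4\Big).$$
All selections are nonnegative on $\Omega$, so (1.4) holds.

Consider an iterate $z=\pm z_*+e$ with $0<e<1/40$. There only $F^3$ is active, its value does not depend on the sign $\pm$, and $\eta/4\le(F^3)'(z)<\eta$. With $\kappa_p:=|(F^p)'(z)|$, subproblem (1.5) gives
$$\zeta=-\frac{f_p(z)}{f_p(z)+\kappa_p}\operatorname{sgn}(F^p)'(z),\qquad |\Delta_p(z)|=\frac{f_p(z)\kappa_p}{f_p(z)+\kappa_p}.$$
The last expression is increasing in both $f_p(z)$ and $\kappa_p$. Hence $\eta/5\le|\Delta_3(z)|<|\Delta_p(z)|<\eta$ for $p=1,2$. Also $|F^p(z)-F(z)|\le2\eta\le\rho(|\Delta_3(z)|)$.

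Algorithm 2.2 therefore scans $F^1$ and $F^2$, finds no $\Delta_p(z)\le-\delta_1$, and takes the one with the larger value $f_p(z)$. This is $F^1$ near $z_*$ and $F^2$ near $-z_*$. The unit step passes the linesearch because these selections are affine.

The two maps $z\mapsto z+\zeta$ so obtained interchange $z_*$ and $-z_*$, and their derivatives $1-\eta^2/(f_p(z)+\eta)^2$ lie in $(0,1-\eta^2/4]$. The trial point is thus $\mp z_*+e'$ with $0<e'\le(1-\eta^2/4)e$. Since $F^3$ increases with $e$, the trial point satisfies (2.2) and is accepted. Consequently, from an open set of starting points, the accumulation points are exactly $\pm z_*$. Near these interior points $f=F^3$ has a positive derivative, so they are not stationary for the only active selection.

Nevertheless, (5.1) holds at both points. Indeed, $(F^3)''(\pm z_*)<0$, and the optimality conditions of (1.5) give $w^-=0<w^+$, so one may take $\zeta=\zeta'$. If the multiplier set is instead understood as the solution set of [12, (3.12)], then it is empty at these points, and (5.1) holds vacuously.

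The proof of [12, Theorem 4.1] applies the identification result [12, Proposition 4.1] without first showing that the selection in use is stationary at $\bar z$. For a convergent sequence with $f(\bar z)>0$, this missing step can be supplied. Every iteration is a linesearch step for a selection with $\Delta_p(z^k)\le\Delta(z^k)$, along a direction of norm at most one. Suppose that $\Delta(z^k)$ stays away from zero on a subsequence. Then (1.4) and local uniform continuity of the derivatives keep the corresponding stepsizes away from zero. So $f$ or some $f_p$ drops by a fixed amount between $z^k$ and $z^{k+1}$ infinitely often, which is impossible for a convergent sequence. Hence $\Delta(z^k)\to0$, and every selection in use infinitely often is stationary at $\bar z$.

The two obstructions are therefore independent. Example 5.1 concerns the test (2.2) and nonconvergent sequences. In Theorems 3.1, 3.2 and 4.1 the iterates converge and the escape step is never attempted, so no change of the acceptance test affects those results.
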